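# KERNEL METHODS FOR ESTIMATING MIXING DISTRIBUTIONS IN TOTALLY POSITIVE FAMILIES

Claude

*Autonomous unpublished manuscript*

> A sample of size $n$ is drawn from the density $\int f(x|\theta)\,dG(\theta)$, where $G$ is an arbitrary distribution on $[0,1]$. The family $f(x|\theta)$ is known, continuous in $\theta$ and totally positive. This includes one-parameter exponential families with any base measure and the normal and double exponential location families. Let $R_n$ be the minimax risk for $G$ in the $L^1$ (Wasserstein) distance. We prove that kernel estimators achieve the risk $CR_n\log(1/R_n)$, and the risk $CR_n$ if they are given $n/R_n$ observations, where $C$ is a universal constant. To the same accuracy, $R_n$ is the largest integral of the two-point lower bounds for the values $G(a)$. Upper and lower bounds with no logarithmic loss are each obtained from a single oscillating function. Without total positivity, kernel estimators can lose a power of $R_n$.

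**1. Introduction.** Let $f(x|\theta)$, $0\le\theta\le1$, be known probability densities with respect to a $\sigma$-finite measure $\mu$ on the real line. We observe independent $X_1,\dots,X_n$ with density

$$f(x;G)=\int f(x|\theta)\,dG(\theta).\tag{1}$$

Nothing is assumed about the mixing distribution $G$. We study the minimax risk

$$R_n=\inf_{\hat G}\sup_G E_G\int_0^1|\hat G(a)-G(a)|\,da .$$

Zhang (1990) used two tools for problems of this type. Upper bounds came from *kernel estimators* $\hat G(a)=n^{-1}\sum_iK(X_i,a)$. Lower bounds came from pairs of contiguous mixtures, built by perturbing a mixing density with a cosine. For location families both were computed from the characteristic function of the error. He noted that the extension to exponential families was incomplete, and his two bounds did not meet for double exponential errors. We ask for which families these two tools find the optimal rate, and what replaces the characteristic function.

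Let $R_n^K$ be the minimax risk among kernel estimators. For a finitely supported $G$ define

$$\omega_n(G,a)=\max\Big\{h([0,a]):\ |h|\le G,\ \ h([0,1])=0,\ \int\frac{f^2(x;h)}{f(x;G)}\,d\mu\le\frac1n\Big\},$$

where $h$ ranges over signed measures. The mixing distributions $G$ and $G+h$ give contiguous samples, so $\omega_n(G,a)$ is, up to a constant, a two-point lower bound for estimating $G(a)$. Put

$$U_n=\sup_G\int_0^1\omega_n(G,a)\,da,$$

with the supremum over finitely supported $G$. The worst perturbation changes with $a$, so it is not clear that $U_n$ says anything about $R_n$ from below.

Our assumptions are

$$\theta\mapsto f(\cdot|\theta)\ \text{ is continuous in }L^1(\mu),\tag{2}$$

$$\det\big(f(x_j|\theta_i)\big)_{i,j\le k}\ge0\quad\text{for all }k,\ \theta_1<\dots<\theta_k,\ x_1<\dots<x_k.\tag{3}$$

Condition (3) is total positivity [Karlin (1968)]. It holds for one-parameter exponential families, with $x$ the natural statistic, and for the normal, logistic and double exponential location families. It survives increasing changes of parameter, grouping into intervals, truncation and selection on $x$. It fails for the Cauchy family.

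Our main result, Theorem 3, is that under (2) and (3)

$$R_n\le R_n^K\le U_n\le CR_n\log(1/R_n),\qquad U_N\le CR_n\quad\text{for }N\ge n/R_n.\tag{4}$$

The constant is universal, so the family may change with $n$. Thus, up to the stated factors, kernel estimators are optimal and the pointwise contiguity bounds may be integrated. We do not know whether the logarithm can be removed in general.

In particular families we obtain bounds with no logarithmic loss. Fourier inversion needs an unbiased estimator of $e^{it\theta}$ for every $t$ below the cutoff. Under (3), one function oscillating at the cutoff frequency is enough, and it need not be a sinusoid.

EXAMPLE 1 (Binomial). Let $X$ be binomial$(m,\theta)$. Let $g_0$ be the arcsine density and $s_k(\theta)=\cos(k\arccos(2\theta-1))$. Under the prior $g_0$, the operator $s\mapsto E[E(s(\theta)|X)|\theta]$ is self-adjoint and does not raise the degree of a polynomial. Comparing leading coefficients shows that $s_k$ is an eigenfunction, with eigenvalue

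$$\lambda_k=\prod_{i=1}^k\frac{m-i+1}{m+i}$$

[cf. Diaconis, Khare and Saloff-Coste (2008)]. For $k\le m$, the statistic $E(s_k(\theta)|X)/\lambda_k$ is therefore unbiased for $s_k(\theta)$. On the other hand, the perturbation $s_kg_0$ is hard to detect when $\lambda_k$ is small. These two facts will give the order of $R_n$ for all $m$ and $n$.

Section 2 constructs kernel estimators. Section 3 contains the lower bounds, and an example showing that (4) can fail without (3). Table 1 lists the consequences.

TABLE 1
*Bounds for $R_n$, up to constant factors*

| Family | Achieved by kernel estimators | Lower bound |
|---|---|---|
| Any family satisfying (2), (3) | $U_n$ | $U_n/\log(e/U_n)$ |
| Exponential, any base measure (Example 3) | $U_n$ | $U_N$, with $N=O(n\log n)$ |
| Binomial, all $m\ge1$, $n\ge2$ | $m^{-1}+(m\log n)^{-1/2}+n^{-1/2}$ | the same |
| Double exponential | $n^{-1/5}$ | $n^{-1/5}$ |

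Rates for location families go back to Carroll and Hall (1988), Zhang (1990) and Fan (1991), and Fan (1993) added up local lower bounds for such families. Discrete exponential families were treated, under conditions on their coefficients, by Zhang (1995), Loh and Zhang (1996), Hengartner (1997) and Roueff and Rydén (2005). For our loss, see Dedecker, Fischer and Michel (2015) and Rousseau and Scricciolo (2024) on deconvolution, and Tian, Kong and Valiant (2017), Vinayak, Kong, Valiant and Kakade (2019) and Han and Shiragur (2021) on the binomial family. These papers use Fourier or polynomial expansions specific to the family. The rates in the last two rows of Table 1 are familiar from them and serve here as illustrations.

For a *single* linear functional, two-point bounds are sharp in convex models [Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)]. Theorem 1 adapts the duality behind that result. For global losses, Juditsky and Nemirovski (2018) showed that linear estimators are nearly optimal in Gaussian models over sets described by quadratic constraints. Total positivity was used for identifiability and uniqueness in mixtures by Lindsay and Roeder (1993). We know of no earlier result on optimal rates for totally positive families as a class. The sources of our tools from approximation theory are given in the Appendix.

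We write $E_\theta$ and $E_G$ for expectations under $f(\cdot|\theta)$ and $f(\cdot;G)$, and $\mathrm{sd}_GK$ for the standard deviation of $K(X)$. For a signed measure $h$, $\|h\|$ is the total variation norm and $\chi_G^2(h)=\int f^2(x;h)/f(x;G)\,d\mu$. The letter $C$ denotes universal constants. Note that $R_n\le1/2$ and $U_n\le1$.

**2. Kernel estimation for mixing distributions.** We use the minimax theorem of Ky Fan (1953): $\inf$ and $\max$ may be exchanged for a function that is convex in one variable, and concave and upper semicontinuous in another that ranges over a compact convex set.

Let $G$ be carried by a finite set $S$, and let $\mathcal H$ be a compact convex set of signed measures on $S$ that contains $0$. For any function $\varphi$ on $S$,

$$\inf_K\Big\{\max_{h\in\mathcal H}\int(\varphi-E_\theta K)\,dh+\frac{\mathrm{sd}_GK}{\sqrt n}\Big\}=\max\Big\{\int\varphi\,dh:\ h\in\mathcal H,\ h(S)=0,\ \chi_G^2(h)\le\frac1n\Big\},\tag{5}$$

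where $K$ ranges over bounded functions. To see this, write $n^{-1/2}\mathrm{sd}_GK$ as the maximum of $E_G(sK)$ over the weakly compact set $\{E_Gs=0,\ E_Gs^2\le1/n\}$, and exchange $\inf$ and $\max$. The infimum over $K$ is then $-\infty$ unless $f(\cdot;h)=sf(\cdot;G)$.

THEOREM 1. *Suppose (2) holds. For every $\varepsilon>0$ there is a bounded kernel $K(x,a)$ such that, for all distributions $G$ on $[0,1]$,*

$$\int_0^1\Big\{\int\big|E_\theta K(X,a)-1_{\{\theta\le a\}}\big|\,dG(\theta)+\frac{\mathrm{sd}_GK(\cdot,a)}{\sqrt n}\Big\}\,da\le U_n+\varepsilon.\tag{6}$$

*In particular, $R_n\le R_n^K\le U_n$.*

REMARK. Let the $X_i$ be independent with nonrandom parameters $\theta_i$, as in Edelman (1988), and let $G_n$ be the empirical distribution of the $\theta_i$. The variance of $n^{-1}\sum_iK(X_i,a)$ is at most $\mathrm{sd}^2_{G_n}K(\cdot,a)/n$. So the same kernel estimates $G_n$ with risk at most $U_n+\varepsilon$.

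PROOF. Let $a_j=j/M$, $0\le j<M$. For kernels $K_0,\dots,K_{M-1}$, let $\Phi(K,G)$ be the average over $j$ of the expression in braces in (6), with $a=a_j$ and kernel $K_j$. Since $|h|\le G$ in the definition of $\omega_n$, we have $|\omega_n(G,a)-\omega_n(G,b)|\le|G(a)-G(b)|$. Hence the average of $\omega_n(G,a_j)$ is at most $U_n+1/M$.

Let $S$ be a finite set containing $1$ and all $a_j$. The function $\Phi$ is convex in $K$ and concave in $G$. By the minimax theorem and (5), there are kernels with $\Phi(K,G)\le U_n+2/M$ for all $G$ on $S$. Taking point masses for $G$ gives $E_\theta K_j^2\le b$ on $S$, where $b$ depends only on $M$ and $n$. Truncate each $K_j$ at $\pm Mb$. This changes its means on $S$ by at most $1/M$ and increases no variance.

The truncation level does not depend on $S$. By (2) we may therefore take $S$ so fine that rounding $\theta$ up to a point of $S$ changes $\Phi(K,G)$ by at most $1/M$, for every $G$. The rounding preserves the indicators $1_{\{\theta\le a_j\}}$. Setting $K(x,a)=K_j(x)$ for $a_j\le a<a_j+1/M$ gives (6) with $\varepsilon=5/M$. $\square$

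Total positivity enters through the next result. Let $S\subset[0,1]$ be finite. Intervals are identified with their intersections with $S$, and variations are computed on $S$. We say that a function $W(x)$ *oscillates $q$ times on an interval $I$* if $|E_\theta W|<1$ on $S\setminus I$, and $E_\theta W$ exceeds $1$ in absolute value, with alternating signs, at $q$ points of $I$.

PROPOSITION 1. *Suppose (3) holds. Let $G$ be a distribution with support $S$. The functions $K$ and $W$ below are assumed square integrable under $f(\cdot;G)$.*

(i) *Let $I_1,\dots,I_M$ be disjoint intervals. Suppose that either*

- (a) *$|E_\theta K|<1$ on $S$, the variation of $E_\theta K$ on each $I_j$ exceeds $1030$, and $B=E_GK^2$; or*
- (b) *$W_j$ oscillates $520$ times on $I_j$ for each $j$, and $B=\sum_jE_GW_j^2$.*

*Then for every $N\ge1$,*

$$\sum_{j=1}^M\max_{a\in I_j}\omega_N(G,a)\le8+2\sqrt{MB/N}+243M/\sqrt N.\tag{7}$$

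(ii) *Let $|h|\le G$, and let $J_1,\dots,J_k$ be disjoint intervals on each of which $h$ does not change sign. Split each $J_i$ into three consecutive intervals, and call the middle one $P_i$. Suppose that on each of the $2k$ outer intervals some function oscillates $q\ge5$ times. Let $B$ be the sum of the second moments of these functions, and $\Lambda=2q-8$. Then*

$$\Lambda\sum_{i=1}^k|h|(P_i)\le5+(2\sqrt B+3\Lambda)\,\chi_G(h).\tag{8}$$

The proof is in the Appendix. The point of (7) is its first term. Each $W_j$ may have a bias of order $1$ everywhere outside $I_j$, and yet the biases of the best kernels add up to $8$ and not to a multiple of $M$.

The support of $G$ can always be enlarged. If $G'$ is the average of $G$ and the uniform distribution on a finite set, then $\chi_{G'}^2(h/2)\le\chi_G^2(h)/2$, so that

$$\omega_N(G,a)\le2\,\omega_N(G',a).\tag{9}$$

THEOREM 2. *Suppose (2) and (3) hold, and let $c\ge1$. Suppose there is a function $K$ with $E_\theta K^2\le B$ and $|E_\theta K|\le1$ for all $\theta$, such that $E_\theta K$ has variation at least $1$ on every subinterval of $[0,1]$ of length $1/c$. Then*

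$$R_n^K\le U_n\le C\Big\{\frac1c+\sqrt{\frac B{cn}}+\frac1{\sqrt n}\Big\}.\tag{10}$$

PROOF. We may assume $M=\lfloor c/1100\rfloor\ge1$. Let $I_j=[(j-1)/M,\,j/M)$. Given a finitely supported $G$, choose a finite $S$ containing its support and the endpoints of the $I_j$. Take $S$ large enough that the variation of $E_\theta K$ on each $I_j\cap S$ exceeds $1090$. Then $0.99K$ satisfies condition (a). Apply (7) to the distribution $G'$ in (9) and divide by $M$. $\square$

EXAMPLE 1 (Binomial, continuation). For $2\le k\le m/2$,

$$\lambda_k^{-1}=\prod_{i\le k}\Big(1+\frac{2i-1}{m-i+1}\Big)\le e^{2k^2/m}.$$

Theorem 2 applies to $K=E(s_k(\theta)|X)/\lambda_k$, with $c=k/2$ and $B=e^{4k^2/m}$. Let $k$ be the integer part of $\min(m/2,\ \sqrt{m\log n}/4,\ \sqrt n)$. Then $kB\le n$, and

$$R_n^K\le C\{m^{-1}+(m\log n)^{-1/2}+n^{-1/2}\},\qquad m\ge1,\ n\ge2.\tag{11}$$

If $k<2$, this bound is trivial.

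EXAMPLE 2 (Double exponential). For any totally positive location family with error characteristic function $f_0^*$, take $K=\mathrm{Re}\{e^{itX}/f_0^*(t)\}$, $c=t/\pi$ and $B=|f_0^*(t)|^{-2}$. The first two terms of (10) balance when $|f_0^*(t)|^2$ is of order $t/n$. This is the bandwidth condition (33) of Zhang (1990). For $f_0^*(t)=(1+t^2)^{-1}$ we get $R_n^K\le Cn^{-1/5}$.

**3. Lower bounds for the optimal rate of convergence.** We argue by contraposition. If any estimator does well, then crude oscillating kernels exist, and Proposition 1 applies to them.

Recall the two-point inequality. If two densities have $\chi^2$ divergence at most $1/(8n)$, their $n$-fold products are within $1/4$ in total variation distance. The mean absolute error in estimating a functional, averaged over the two, is then at least $3/8$ of the difference of its two values.

Apply this to distributions on $\{0,1\}$ with masses $1/2$ and $1/2+(32n)^{-1/2}$ at $0$. For every family we get

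$$R_n\ge1/(16\sqrt n).\tag{12}$$

The next lemma is a dual form of the lemma of Assouad (1983). It needs neither (2) nor (3).

LEMMA 1. *Let $I_1,\dots,I_M$ be disjoint subintervals of $[0,1]$ of length $\ell$, each divided into $q$ equal parts. Let $G$ have a finite support $S$ containing the midpoints of all these parts. If $R_n\le\ell/(100q)$, there are bounded functions $W_j$ such that $W_j$ oscillates $q$ times on $I_j$, $|E_\theta W_j|\le5/2$ on $S$, and $\sum_j\mathrm{sd}_GW_j\le\sqrt n$.*

PROOF. Let $\varphi_j$ be continuous, equal to $\pm2$ alternately at the $q$ midpoints in $I_j$, zero at the ends of $I_j$ and outside it, and linear in between. Then $|\varphi_j'|\le4q/\ell$. Let

$$\psi_j(t)=\max\Big\{\int\varphi_j\,dh:\ h\text{ on }S,\ \|h\|\le t,\ h(S)=0,\ \chi_G^2(h)\le1/n\Big\}.$$

This function is concave and $\psi_j(0)=0$. Put $t_j=\sup\{t:\psi_j(t)\ge t/2\}$. We claim that $\sum t_j\le1$.

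Otherwise there are numbers $t_j'\ge0$ with sum $1$, and measures $h_j$ admissible for $\psi_j(t_j')$, such that $\int\varphi_j\,dh_j\ge t_j'/2$. Choose a distribution $G_1\ge\sum|h_j|$ and set

$$G_\epsilon=\tfrac12G+\tfrac12G_1+\tfrac18\sum_j\epsilon_jh_j,\qquad\epsilon\in\{-1,1\}^M.$$

These are distributions, and $G_\epsilon\ge G/2$. Changing $\epsilon_j$ gives a pair of mixtures with $\chi^2$ divergence at most $1/(8n)$, and moves $\int\varphi_j\,dG_\epsilon=-\int\varphi_j'(a)G_\epsilon(a)\,da$ by at least $t_j'/8$. The $\varphi_j'$ live on disjoint intervals. Averaging over $\epsilon$, we find for any estimator that

$$\frac{4q}\ell\,E\int|\hat G-G_\epsilon|\ \ge\ \sum_jE\Big|\int\varphi_j'\,(\hat G-G_\epsilon)\Big|\ \ge\ \frac3{64}.$$

This contradicts $4qR_n/\ell\le1/25$ and proves the claim.

Now let $t=t_j+1/M$, so that $\psi_j(t)<t/2$. By (5) there is $W_j$ with

$$t\max_S|\varphi_j-E_\theta W_j|+n^{-1/2}\,\mathrm{sd}_GW_j<t/2.$$

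These functions have the required properties. $\square$

3.1. *Optimality of kernel estimators.*

THEOREM 3. *Suppose (2) and (3) hold. For all integers $N\ge n\ge1$ and $k\ge1$,*

$$U_N\le CR_n\Big\{k+\big(kR_n^{-1/k}\,n/N\big)^{1/2}\Big\}.\tag{13}$$

*Consequently $R_n\le R_n^K\le U_n\le CR_n\log(1/R_n)$, and $R_N^K\le U_N\le CR_n$ for $N\ge n/R_n$.*

REMARK. By (12), the last statement applies when $N\ge16n^{3/2}$. So if $R_n=O(R_{n^2})$, as happens for logarithmic rates, then $R_n$, $R_n^K$ and $U_n$ have exactly the same order.

PROOF. Let $q=520$ and $M=\lfloor1/(100qR_n)\rfloor$. If $M=0$, then (13) follows from $U_N\le1$. Otherwise $1/M\le CR_n$. Let $I_j=[(j-1)/M,\,j/M)$. By (9) it suffices to consider $G$ whose support contains the endpoints of the $I_j$ and the midpoints required in Lemma 1. Take $W_j$ from that lemma and put $\tau_j=(E_GW_j^2/n)^{1/2}$. By (12), $243M/\sqrt n\le1$, and so $\sum\tau_j\le2$.

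Let $b=M^{1/k}$, and divide the indices into $k$ groups. For $i<k$, group $i$ consists of the $j$ with $2b^{-i}<\tau_j\le2b^{1-i}$. Group $k$ consists of those with $\tau_j\le2b^{1-k}$. Group $i$ has $M_i\le b^i$ members. If $\sigma_i$ is the sum of its $\tau_j$, then its second moments add up to $B_i\le2nb^{1-i}\sigma_i$. Hence $M_iB_i\le2nb\sigma_i$.

Apply (7) to each group and add. Since $\sum_i\sqrt{\sigma_i}\le\sqrt{2k}$,

$$M\int_0^1\omega_N(G,a)\,da\le8k+4\sqrt{kbn/N}+1 .$$

As $b\le R_n^{-1/k}$, this proves (13). The two consequences follow from Theorem 1, with $k=\lceil\log(1/R_n)\rceil$ and with $k=1$. $\square$

REMARK (Total positivity cannot be dropped). For each large $M$ there is a family satisfying (2) with $R_n\le C/M$ for large $n$, while $U_N\ge R_N^K\ge M^{-3/4}/C$ for all $N$.

Take as nodes the grid $t_i=(i+1)/(M+1)$, $0\le i\le M$, and a cluster of $2^M$ points $t_\epsilon\in[0,t_0)$, one of them $0$, indexed by $\epsilon\in\{-1,1\}^M$. For $y\in\mathbb R^M$, with $y_0=y_{M+1}=0$, let

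$$h_y\{t_i\}=y_{i+1}-y_i,\qquad h_y\{t_\epsilon\}=2^{-M}\sqrt M\,\langle y,\epsilon\rangle .$$

These measures have total mass $0$. So we can assign to the nodes distributions on a finite sample space whose linear relations are exactly the $h_y$. Interpolate linearly between nodes.

Every $G$ gives the same mixture as a distribution on the nodes within distance $1/M$ of it. If two distributions on the nodes differ by $h_y$, Khintchine's inequality gives $\sum|y_i|\le\sqrt M\,\|y\|_2\le C$, so their distance is at most $C/M$. By compactness, fitting the observed frequencies gives $R_n\le C/M$ for large $n$.

Now let $G$ spread mass $1/2$ uniformly on the grid and $1/2$ uniformly on the cluster. If $y$ is a tent with slope $1/(2M+2)$ and half-width $\lfloor M^{1/4}\rfloor$, then $|h_y|\le G$. Center the tent at $a\in[1/4,3/4]$. Since $f(\cdot;h_y)=0$, every kernel has

$$\int|E_\theta K(X,a)-1_{\{\theta\le a\}}|\,dG(\theta)\ge h_y([0,a])\ge M^{-3/4}/C.$$

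Integrating over $a$ shows that the integrated bias is at least $M^{-3/4}/C$ at some point mass.

3.2. *Lower bounds from one perturbation.* Theorem 7 of Zhang (1990) perturbs a mixing density $g_0$ at frequency $d$. It leads to a lower bound of order $1/d$ when the posterior mean of the relative perturbation has square of order $1/n$. For totally positive families and our loss, the threshold $1/n$ can be raised to $d/n$. The perturbation does not have to be split into local pieces.

THEOREM 4. *Suppose (2) and (3) hold, and let $0<\kappa\le1$. There are $d_0$ and $c_0>0$, depending only on $\kappa$, with the following property. Let $d\ge d_0$, let $g_0$ be a density on $[0,1]$, and let $|s(\theta)|\le1$. Suppose there are at least $\kappa d$ disjoint intervals of length $1/d$ on each of which $s$ has constant sign and $|s|g_0\ge\kappa$. If, under the prior $g_0$,*

$$\rho^2=E\big[\{E(s(\theta)|X)\}^2\big]\le d/n,\tag{14}$$

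*then $R_n\ge c_0/d$.*

PROOF. By (12) we may assume $d\le\sqrt n$. Let $J_1,\dots,J_k$ be the intervals, so that $\kappa d\le k\le d$. Split each into thirds, taking all intervals closed on the left and open on the right. Fix $q$ so large that $\Lambda=2q-8$ satisfies

$$\Lambda\kappa^2/24>5+13/\sqrt\kappa.\tag{15}$$

Suppose that $R_n\le1/(300qd)$.

Let $S$ be a finite set containing $0$, the endpoints of the thirds, and the midpoints that Lemma 1 requires for the outer thirds. Round $\theta$ down to $S$. Let $h$ be the image of $\frac12sg_0\,d\theta$. Let $G$ be the average of the image of $g_0\,d\theta$ and the uniform distribution on $S$. Then $|h|\le G$, $h$ has constant sign on each $J_i$, and $|h|(P_i)\ge\kappa/(6d)$ for the middle third $P_i$. The function $u^2/v$ is Lipschitz on $\{|u|\le v\}$. Hence, by (2) and (14), $\chi_G^2(h)\le d/n$ when $S$ is fine enough.

Apply Lemma 1 to the $2k$ outer thirds. For at least $k/2$ of the $J_i$, the two standard deviations add up to at most $2\sqrt n/k$. Keep only these intervals. Since $k\le\sqrt n$, their second moments add up to $B\le2k(2\sqrt n/k+5/2)^2\le41n/k$. Now (8) gives

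$$\Lambda\kappa^2/12\le5+13/\sqrt\kappa+3\Lambda/\sqrt d .$$

This contradicts (15) if $d\ge d_0=(72/\kappa^2)^2$. $\square$

EXAMPLE 1 (Binomial, continuation). For $k\ge10$, the function $s_k$ and the arcsine density satisfy the condition on intervals with $d=2k$ and $\kappa=1/4$. Indeed, use the intervals on which $|s_k|\ge1/2$ and $\arccos(2\theta-1)\in[\pi/6,5\pi/6]$. Here $\rho^2=\lambda_k/2$. We have $\lambda_k\le e^{-k^2/(2m)}$, and $\lambda_k=0$ for $k>m$. So (14) holds once $k\ge\min(m+1,\sqrt{2m\log n})$. With (11) and (12), this shows that

$$R_n\asymp R_n^K\asymp m^{-1}+(m\log n)^{-1/2}+n^{-1/2},$$

with universal constants, for all $m\ge1$ and $n\ge2$.

EXAMPLE 2 (Double exponential, continuation). Take $g_0=6\theta(1-\theta)$, $s=\cos(d\theta)$ and $\kappa=1/8$. The function $\theta\mapsto g_0(\theta)e^{-|x-\theta|}$ vanishes at $0$ and $1$. The size and the variation of its derivative are at most $Ce^{-|x|}$, which is the order of the marginal density. Two integrations by parts give $\rho\le C/d^2$. The threshold $\rho^2\le1/n$ would give the rate $n^{-1/4}$, as in Zhang (1990). Condition (14), applied to the same perturbation, gives $R_n\ge n^{-1/5}/C$, which matches the upper bound.

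EXAMPLE 3 (Exponential families). Let $f(x|\theta)$ be proportional to $e^{\eta(\theta)x}$, where $\eta$ is increasing and affine and maps $[0,1]$ into the interior of the natural parameter space. The measure $\mu$ is arbitrary.

The density extends analytically in $\theta$ to a complex neighborhood of $[0,1]$, on which $\int|f(x|z)|\,d\mu$ is bounded. Take $g_0$ and $s_k$ as in Example 1. Cauchy's estimate for Chebyshev coefficients gives

$$\rho^2\le\int\Big|\int s_k(\theta)f(x|\theta)g_0(\theta)\,d\theta\Big|\,d\mu=O(r^{-k})$$

for some $r>1$. By Theorem 4, $1/R_n=O(\log n)$. Theorem 3 then gives $U_N/C\le R_n\le U_n$ with $N=O(n\log n)$, where the constant in $O(\cdot)$ depends on the family. Thus a kernel estimator with $O(n\log n)$ observations does as well, up to a universal factor, as the best estimator with $n$.

## APPENDIX

We prove Proposition 1 for matrices and then pass to the limit. A matrix is *totally positive* if all its minors are nonnegative, and *strictly* so if they are all positive. It is *stochastic* if its rows are probability vectors.

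A *weak alternation* of length $r$ of a vector $y$ is a set of indices $i_1<\dots<i_r$, with alternating signs $\epsilon_l$, such that $\epsilon_ly_{i_l}\ge0$. It is *strict* if these inequalities are strict. Let $\alpha(y)$ be the greatest length of a weak alternation. Two alternations, one lying to the left of the other, can be joined with the loss of at most one index.

We use three classical facts; see Pinkus (2010), Chapters 2, 3 and 6.

- **(F1)** (Variation diminishing.) Let $A$ be strictly totally positive and $z\ne0$. If $Az$ has a weak alternation with signs $\epsilon_1,\dots,\epsilon_r$, then $z$ has a strict alternation with the same signs. The same holds for row vectors and $zA$.
- **(F2)** (Whitney.) Every totally positive matrix is a limit of strictly totally positive ones.
- **(F3)** (Loewner and Whitney.) Every nonsingular totally positive matrix is a product of positive diagonal matrices and of matrices that differ from the identity by one nonnegative entry next to the diagonal.

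Lemma 2 uses the corner-cutting view of such matrices due to Goodman and Micchelli (1988). Lemma 3 is a version of the snake theorem, and the middle step of Lemma 6 is a version of the Markov–Stieltjes inequalities; for both, see Karlin and Studden (1966). Lemma 5 is a Jackson-type theorem. Results of that type for Chebyshev systems were proved by Borwein (1990) and Bojanov (1996), and we borrow Borwein's idea of comparing a best approximation with an oscillating function. Here we also need to bound the approximating kernel.

Until the final proof, $A$ is a strictly totally positive stochastic $p\times p$ matrix. Its rows correspond to $\theta$ and its columns to $x$. Kernels $K$ are column vectors, with means $AK$. Signed measures $h$ are row vectors, with mixtures $hA$.

A *zigzag* of a sequence is a subsequence of at least two terms that goes strictly up and down in turn. Its terms are called peaks and valleys. Suppose the increments $z_i-z_{i-1}$ have a strict alternation at $i_1<\dots<i_r$. Then $z$ has a zigzag with $r+1$ terms: take the indices $i_1-1$ and $i_r$, and an extreme point of $z$ in each $[i_l,i_{l+1})$.

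LEMMA 2. *For every zigzag of $AK$ there is a zigzag of $K$, with the same length and orientation, in which each peak is at least as high and each valley at least as low. The same holds for the partial sums of $hA$ and those of $h$, indexed from $0$ to $p$.*

PROOF. Write $A=A_1\cdots A_k$ as in (F3), and let $v_l=A_{l+1}\cdots A_k\mathbf 1$. Since $v_0=v_k=\mathbf 1$, we may replace $A_l$ by $\mathrm{diag}(v_{l-1})^{-1}A_l\,\mathrm{diag}(v_l)$. So each factor may be assumed stochastic. Such a factor replaces one coordinate of a column vector by a convex combination of itself and a neighbor. It acts in the same way on the partial sums of a row vector.

It suffices to undo one such step. Suppose the changed coordinate $i$ is a peak. If its old value is at least as high, keep it. Otherwise the neighbor is at least as high as the peak. That neighbor cannot be an adjacent valley of the zigzag, so it can replace $i$. Valleys are treated in the same way. $\square$

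LEMMA 3. *Let $D$ be $A$ or its transpose, and let $b$ and $c$ be positive vectors. There are vectors $z$ and $y$ and an integer $r\ge0$ such that:*

- (i) *$|z|\le c$, $|Dz|\le b$, and $Dz$ equals $\pm b$, with alternating signs, at $r$ indices;*
- (ii) *$z_i=c_i\,\mathrm{sgn}\,y_i$ whenever $y_i\ne0$, and $\alpha(y)\le r+1$.*

PROOF. Add a top row $\beta$ to $D$ so that the matrix stays strictly totally positive. This is done by choosing the entries of $\beta$ from right to left, each large enough. Let $z$ maximize $\beta z$ subject to $|z|\le c$ and $|Dz|\le b$. By linear programming duality, $\beta=\lambda D+y$, where $(Dz)_i=b_i\,\mathrm{sgn}\,\lambda_i$ if $\lambda_i\ne0$, and $z_i=c_i\,\mathrm{sgn}\,y_i$ if $y_i\ne0$. Let $r$ be the greatest length of a strict alternation of $\lambda$. The vector $y$ is the image of $(1,-\lambda)$ under the enlarged matrix, so (F1) gives $\alpha(y)\le r+1$. $\square$

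LEMMA 4. *Suppose $W_j$ oscillates $q\ge5$ times on $I_j$, and $|W_j|<\Gamma$ coordinatewise, for each $j$. Then there is $K$ with $|K|\le\Gamma$ and $|AK|\le1$ such that $AK$ has variation at least $2q-8$ on every $I_j$.*

PROOF. Take $K=z$ from Lemma 3, with $D=A$, $b=\mathbf 1$ and $c=\Gamma$. Suppose $r_j$ of the $r$ indices in (i) lie in $I_j$. The vector $A(K-W_j)$ has the sign of $AK$ at the other $r-r_j$ indices, and it alternates at $q$ points of $I_j$. So it has a strict alternation of length at least $r-r_j+q-2$. By (F1), so does $K-W_j$. This vector has the sign of $y$ wherever $y\ne0$. Hence $r-r_j+q-2\le\alpha(y)\le r+1$, and $r_j\ge q-3$. $\square$

LEMMA 5. *Let $u=AK$ satisfy $|u|\le1$. Let $|\varphi|\le\Lambda$ and $|\varphi_i-\varphi_{i-1}|\le|u_i-u_{i-1}|$ for all $i$. Then there is $L$ with $|L|\le2|K|+3\Lambda$ and $|\varphi-AL|\le5$. Consequently, for every $h$,*

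$$\sum_i\varphi_ih_i\le5\|h\|+\sum_x(2|K_x|+3\Lambda)\,|(hA)_x|.\tag{16}$$

PROOF. Let $L$ minimize $\varepsilon=\max|\varphi-AL|$ subject to $|L|\le2|K|+3\Lambda$, and put $v=AL$. Suppose $\varepsilon>5$. Comparison with $L=0$ gives $\varepsilon\le\Lambda$, so $|v|\le2\Lambda$. By duality there is $\eta\ne0$ such that

$$(\varphi-v)_i=\varepsilon\,\mathrm{sgn}\,\eta_i\ \text{ if }\eta_i\ne0,\qquad L_x=(2|K_x|+3\Lambda)\,\mathrm{sgn}(\eta A)_x\ \text{ if }(\eta A)_x\ne0.\tag{17}$$

Let $t_0<\dots<t_r$ be a longest strict alternation of $\eta$, and put $\epsilon_l=-\mathrm{sgn}\,\eta_{t_l}$. We have $r\ge1$, since otherwise $\eta A$ has one strict sign and $|v|\ge3\Lambda$. On $[t_{l-1},t_l]$, the vector $v-\varphi$ changes by $2\varepsilon\epsilon_l$.

For $\gamma=\pm2$ let $w^\gamma=v+\gamma u=A(L+\gamma K)$, so that $|w^\gamma|<3\Lambda$. Call $[t_{l-1},t_l]$ *poor* for $\gamma$ if $w^\gamma$ has no increment of sign $\epsilon_l$ there. Call it *rich* for $\gamma$ if $w^\gamma$ has increments of signs $\epsilon_l,-\epsilon_l,\epsilon_l$ there, in this order.

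*An interval that is poor for $\gamma$ is rich for $-\gamma$.* Say $\epsilon_l=1$, and let $V$ be the variation of $u$ on the interval. Then $w^\gamma$ is nonincreasing there, and its total drop $\delta$ satisfies $0\le\delta\le V-2\varepsilon+4$. Now $w^{-\gamma}=w^\gamma-2\gamma u$. The positive increments of $-2\gamma u$ add up to at least $2V-4$. So those of $w^{-\gamma}$ add up to at least

$$2V-4-\delta\ \ge\ V+2\varepsilon-8\ \ge\ 4\varepsilon-12\ >\ 8.$$

But $w^{-\gamma}$ rises by at most $8$ on any subinterval. Hence two of its positive increments are separated by a negative one, as claimed.

It follows that for one of the two values of $\gamma$ there are at least as many rich intervals as poor ones. Start from the pattern $\epsilon_1,\dots,\epsilon_r$. Each rich interval lengthens it by $2$, and each poor one shortens it by at most $2$, without changing its first sign. So the increments of $w^\gamma$ contain the pattern $\epsilon_1,\dots,\epsilon_r$. Thus $w^\gamma$ has a zigzag, indexed by $l=0,\dots,r$, whose $l$th term is a peak exactly when $\epsilon_l=1$.

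Transfer this zigzag to $L+\gamma K$ by Lemma 2. At its peaks $L+\gamma K>-3\Lambda$, so $\eta A\ge0$ by (17). Likewise $\eta A\le0$ at its valleys. By (F1), $\eta$ has a strict alternation with signs $\epsilon_0,\dots,\epsilon_r$. It also has one with the opposite signs, and therefore one of length $r+2$. This contradicts the choice of $r$. $\square$

Under the conditions of Lemma 5, define the *tent of height $\Lambda$* on an interval $J$ as follows. At $i\in J$ it is the minimum of $\Lambda$, the variation of $u$ from the left end of $J$ to $i$, and the variation from $i$ to the right end. Outside $J$ it is zero. Any sum of such tents on disjoint intervals, with arbitrary signs, is an admissible $\varphi$ in (16).

LEMMA 6. *Let $u=AK$ satisfy $|u|\le1$ and have variation at least $1030$ on each of the disjoint intervals $I_1,\dots,I_M$. Let $G$ be a probability vector and $|h_j|\le G$. Let $H_j$ be the partial sums of $h_j$, and $f_j=h_jA$. Then*

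$$\sum_j\max_{a\in I_j}|H_j(a)|\le8+2\sum_x|K_x|\max_j|f_j(x)|+243\sum_j\|f_j\|.\tag{18}$$

PROOF. Let $v_j=\max_{I_j}|H_j|$ and $V=\sum v_j$. The increments of $u$ are at most $2$ in absolute value. So each $I_j$ splits into five subintervals on which $u$ has variation at least $202$. On each of them the tent of height $100$ takes the value $100$ at some point. Add mass $v_j/40$ to $G$ at these five points, for each $j$. Then add $\delta>0$ at every row, and call the result $g$. Put $e=\max_j|f_j|+\delta$. We shall let $\delta\to0$, so that $\|g\|\to1+V/8$.

Apply Lemma 3 to the transpose of $A$, with $b=e$ and $c=g$. We obtain $h^*$, $y$ and $r$. The vector $f^*=h^*A$ equals $\pm e$ alternately at $x_1<\dots<x_r$. Set $x_l=0$ for $l\le0$ and $x_l=p$ for $l>r$. Call $I_j$ *resolved* if $y$ has a weak alternation of length $6$ in $I_j$.

*Unresolved intervals.* If $y$ had a weak alternation of length $2$ in each of the five subintervals, then $I_j$ would be resolved. So an unresolved $I_j$ has a subinterval on which $y$ has one strict sign. There $h^*=g$ or $h^*=-g$. Use the tents on these subintervals, with matching signs, in (16). This gives

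$$\sum_{\text{unresolved}}v_j\le2\|g\|+\tfrac45\sum_x|K_x|e_x+120\|e\|.\tag{19}$$

*Resolved intervals.* Fix a resolved $I_j$. Let $k_j$ be the greatest length of a weak alternation of $y$ to the left of $I_j$. Let $D^\pm$ and $F^\pm$ be the partial sums of $h^*\pm h_j$ and $f^*\pm f_j$. Fix one of the two signs, and drop it from the notation for the moment.

Since $|f_j|<e$, the increments of $F$ alternate strictly at $x_1,\dots,x_r$. So $F$ has a zigzag at points $z_0<\dots<z_r$, with $x_l\le z_l<x_{l+1}$ for $1\le l<r$. Lemma 2 gives a corresponding zigzag of $D$ at points $b_0<\dots<b_r$. Hence the increments of $D$ alternate strictly at some points $\theta_l\in(b_{l-1},b_l]$, $1\le l\le r$. Since $|h_j|<g$, these increments have the sign of $y$ wherever $y\ne0$. So $\theta_1,\dots,\theta_r$ is a weak alternation of $y$.

Suppose $r'$ of the $\theta_l$ lie in $I_j$. Replacing them by the alternation of length $6$ gives $r-r'+4\le\alpha(y)\le r+1$. Thus $r'\ge3$. Let $\theta_l$ be the first one in $I_j$. Then $l-1\le k_j$. Joining the alternation of length $k_j$ to $\theta_l,\dots,\theta_r$ gives $k_j+r-l\le r+1$. Hence $|l-k_j|\le1$.

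Both $b_l$ and $b_{l+1}$ lie in $I_j$, and by Lemma 2 the value $F(z_l)$ lies between $D(b_l)$ and $D(b_{l+1})$. The variation of $D$ on $I_j$ is at most $2g(I_j)$. We have therefore found, for each sign, a point $z^\pm\in[x_{k_j-1},x_{k_j+2}]$ such that

$$|D^\pm(a)-F^\pm(z^\pm)|\le2g(I_j),\qquad a\in I_j.$$

Since $2H_j=D^+-D^-$, it follows that

$$v_j\le2g(I_j)+\tfrac12\,e\big((x_{k_j-1},x_{k_j+2}]\big)+\|f_j\|.$$

From one resolved interval to the next, $k_j$ increases by at least $5$. So the ranges $(x_{k_j-1},x_{k_j+2}]$ are disjoint, and

$$\sum_{\text{resolved}}v_j\le2\|g\|+\tfrac12\|e\|+\sum_j\|f_j\|.\tag{20}$$

*Conclusion.* Add (19) and (20) and let $\delta\to0$. In the limit $4\|g\|=4+V/2$ and $\|e\|\le\sum_j\|f_j\|$. Solving for $V$ gives (18). $\square$

PROOF OF PROPOSITION 1. First let the family be a matrix $A$ as above. Put $\Gamma=|K|$ in case (a), and $\Gamma=\max_j|W_j|$ in case (b) and in part (ii). In the last two cases, apply Lemma 4 with $\Gamma+\delta$, and let $\delta\to0$ at the end. In part (i), Lemma 6 gives (18) with $\Gamma$ in place of $|K|$. In part (ii), the tent of height $\Lambda$ on $J_i$ equals $\Lambda$ on $P_i$. Giving each tent the sign of $h$ on $J_i$, we obtain from (16)

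$$\Lambda\sum_i|h|(P_i)\le5+\sum_x(2\Gamma_x+3\Lambda)\,|(hA)_x|.\tag{21}$$

These inequalities extend to every totally positive stochastic matrix. Make the matrix square by appending zero columns or repeating its last row. Repeated rows carry no mass and belong to the same intervals as the original. Then approximate by (F2) and renormalize the rows. The hypotheses on the kernels are strict inequalities and so persist, while both sides of (18) and (21) are continuous in the matrix.

For a general family, partition the $x$-axis into finitely many intervals and discard those of probability $0$ under $f(\cdot;G)$. The probabilities of the intervals under $\theta\in S$ form a stochastic matrix. It is totally positive by (3) and the multilinearity of determinants. Replace each kernel by its conditional expectation given the partition, under $f(\cdot;G)$. Along refining partitions that generate the Borel sets, these conditional expectations converge in $L^2$. Since $G$ charges every point of $S$, the hypotheses hold for a fine enough partition.

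Grouping increases neither second moments nor $\chi_G$. By the Cauchy–Schwarz inequality, the grouped quantities satisfy

$$\sum_x\Gamma_x\max_j|f_j(x)|\le\sqrt B\,\Big(\sum_j\chi_G^2(h_j)\Big)^{1/2},\qquad\|f_j\|\le\chi_G(h_j).$$

For part (i), take $h_j$ attaining $\max_{a\in I_j}\omega_N(G,a)$, so that $\chi_G^2(h_j)\le1/N$. Then (18) gives (7). For part (ii), the same two bounds for the single measure $h$ turn (21) into (8). $\square$
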